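# The Factor of Two Is Necessary: How Far the pNML Can Be Improved in Linear Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Predictive Normalized Maximum Likelihood (pNML) learner for linear regression has an explicit regret. For i.i.d. features, the mean of this regret is twice the min-max regret for data that follow the model. We ask whether another learner can remove the factor of two when the data are i.i.d. but need not follow the model. In general, none can. With $M$ parameters and any number $N\ge M$ of training samples, there is a feature distribution on which every learner suffers a fraction $1-O(1/\log M)$ of the pNML regret. The order $1/\log M$ is sharp. On the other hand, a new inequality for least squares residuals improves the pNML guarantee for every feature distribution. When $M/N\to1$ the gain is one bit, and for $M^{2/3}\le N+1-M=o(M)$ no general gain above $1.74$ bits is possible. As an example, changing a vanishing fraction of Gaussian features doubles the min-max regret and leaves the pNML regret asymptotically unchanged.

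## I. Introduction

Least squares provides a point prediction. Under the log-loss, a learner must also say how much it trusts that prediction. Bibas, Fogel and Feder [1] treated this problem by universal learning, with the hypotheses class
$$p_\theta(y|x)=\frac1{\sqrt{2\pi}}\exp\Big\{-\frac12(y-x^T\theta)^2\Big\},\qquad \theta\in\mathbb R^M .$$
We have scaled the labels so that the model variance is one. For a training set $z^N=\{(x_i,y_i)\}_{i=1}^N$ and a test vector $x$, they evaluated the pNML learner of [2]. It is a Gaussian centered at the least squares prediction $\hat y$, with standard deviation $K$ and regret $\Gamma$ given by
$$K=1+x^T\Big(\sum_{i=1}^Nx_ix_i^T\Big)^{-1}x,\qquad \Gamma=\log K. \tag{1}$$

The pNML is min-max optimal against a reference that sees the test label. Such a strong reference might make it too cautious. Indeed, its variance is $K^2$, whereas the variance of $y-\hat y$ under the model is only $K$.

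The PAC setting tests whether this caution is needed. Here the samples are i.i.d., the features have a distribution $P$, the law of the label is arbitrary, and the reference is the best fixed hypothesis. Let $\mathcal R(P)$ be the min-max regret in this setting, and let $\bar\Gamma(P)=\mathbb E\Gamma$. Mourtada and Gaïffas [3] showed that
$$\tfrac12\bar\Gamma(P)\le\mathcal R(P)\le\bar\Gamma(P). \tag{2}$$
The left side is the min-max regret when the model is correct. The right side is the guarantee of the pNML.

We make two contributions. The first is that the factor of two in (2) cannot be reduced. Uniformly over $N\ge M\ge2$,
$$\sup_P\frac{\mathcal R(P)}{\bar\Gamma(P)}=1-\Theta\Big(\frac1{\log M}\Big). \tag{3}$$
The lower bound applies to all learners, including those that know $P$. It also holds when $N$ is so large that the regret tends to zero.

The second is that the right side of (2) can always be improved additively, without knowing $P$. The gain is at least $M/(9(N+1))$, and it is at least $\log2-o(1)$ when $M/N\to1$. Our examples show that the order $M/N$ is the best possible in general.

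Section II reviews related work and Section III defines the problem. Section IV gives the tools for the lower bound, and Section V constructs the hard feature distributions. Section VI proves the inequality for residuals, which Section VII uses to improve the pNML and to prove (3). Section VIII treats Gaussian features, and Section IX concludes.

## II. Related Works

**The pNML.** This learner is a variant of sequential NML [4], and was proposed for individual data in [2]. It was evaluated for linear regression in [1] and for the minimum norm solution in [5]. The closest work to ours is [3], where the same learner is called the Sample Minmax Predictor and (2) is proved. We know of no earlier example in which the left inequality of (2) is strict, and of no improvement of the right inequality that holds for all $P$.

**The Cost of Misspecification.** Earlier results suggest that, for i.i.d. data, the left side of (2) should be the truth. In the Gaussian location model, misspecification costs nothing in batch learning [3], and only $o(1)$ in cumulative regret over a compact parameter set [6]. Vituri and Feder [7] reach similar conclusions for more general classes under regularity conditions. Fogel and Feder [8] found a factor of two for the multinomial class, but for leave-one-out regret on individual sequences. In our examples, i.i.d. data already force this factor.

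**Leverage and Exchangeability.** Leave-one-out analysis of regression through leverage values goes back to Forster and Warmuth [9]. Lower bounds based on a diffuse Gaussian prior are classical, and appear for random features in [3], [10]. The idea of shrinking the variance of an NML distribution to exploit i.i.d. data appears in [6]. We use all three. The new ingredients are the constructions of Section V and the inequality of Section VI.

## III. Linear Regression: Formal Problem Definition

Logarithms are natural. Throughout, $N\ge M$ and
$$n=N+1,\qquad k=n-M\ge1 .$$
The test sample is $(x_n,y_n)$.

A *design* is a distribution $P$ on $\mathbb R^M$ such that $M$ independent draws are almost surely linearly independent and $\bar\Gamma(P)<\infty$. A *source* with design $P$ is any law of $(x,y)$ with $x\sim P$ and $\mathbb E(y-x^T\theta)^2<\infty$ for some $\theta$. For $n$ i.i.d. samples, define
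$$\mathcal R(P)=\inf_q\ \sup_{\text{source}}\Big\{\mathbb E[-\log q(y_n|x_n;z^N)]-\inf_\theta\mathbb E[-\log p_\theta(y_n|x_n)]\Big\}.$$
The learner $q$ may output any density and may depend on $P$.

Let $X=[x_1\ \cdots\ x_n]$, and let $Y\in\mathbb R^n$ be the vector of labels. Put
$$H=X^T(XX^T)^{-1}X,\qquad \Pi=I-H,\qquad h_i=H_{ii},\qquad u_i=1-h_i .$$
Both $H$ and $\Pi$ are orthogonal projections, and $u_i>0$ almost surely. The matrix inversion lemma gives $K=1/u_n$ and $(\Pi Y)_n=u_n(y_n-\hat y)$. Since $\operatorname{tr}H=M$, exchangeability gives
$$\mathbb Eh_i=M/n,\qquad \mathbb Eu_i=k/n. \tag{4}$$

## IV. A General Lower Bound

**Noise of Varying Variance.** Let $(x,v)$ be a random pair with $x\sim P$. Assume that $v$ lies between two positive constants and that $\mathbb Ev\le1$. Consider the sources
$$y=x^T\theta+\sqrt v\,\xi,$$
where $\xi$ is an independent standard Gaussian. For each $\theta$, the loss of the reference is at most $\frac12\log2\pi+\frac12$.

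Draw $\theta\sim\mathcal N(0,tI)$ and reveal $v_1,\dots,v_n$ to the learner, which can only help it. Given everything the learner sees, $y_n$ is Gaussian with variance
$$V_t=v_n+x_n^T\Big(t^{-1}I+\sum_{i=1}^Nx_ix_i^T/v_i\Big)^{-1}x_n .$$
The average loss of any learner is at least the conditional entropy, $\frac12\log2\pi+\frac12+\frac12\mathbb E\log V_t$. Letting $t\to\infty$, monotone convergence gives
$$\mathcal R(P)\ge\tfrac12\mathbb E\log V,\qquad V=v_n+x_n^T\Big(\sum_{i=1}^Nx_ix_i^T/v_i\Big)^{-1}x_n. \tag{5}$$
The choice $v=1$ gives $V=K$, which is the left side of (2). Our aim is to make $V$ comparable to $K^2$.

**Gaussian Quadratic Forms.** For a positive definite $j\times j$ matrix $W$, let
$$D(W)=1/(W^{-1})_{11}=\min\{a^TWa:\ a_1=1\}.$$
This function is increasing, concave and homogeneous. We use three standard facts, see [11]. Chi-square variables in an identity in law are independent of the other variables in it.

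- **(F1)** If the law of $W$ is rotation invariant and $\zeta\sim\mathcal N(0,I_j)$ is independent of $W$, then $\zeta^TW^{-1}\zeta\overset d=\chi_j^2/D(W)$.
- **(F2)** If $W$ is standard Wishart with $s\ge j$ degrees of freedom, then $D(W)\sim\chi^2_{s-j+1}$. For $s>j$, the minimizer satisfies $\mathbb E|a|^2=1+(j-1)/(s-j)$.
- **(F3)** With $\Psi$ the digamma function, $\mathbb E\log\chi_j^2=\log2+\Psi(j/2)\ge\log j-2/j$. For $j>2$, $\mathbb E[1/\chi_j^2]=1/(j-2)$.

We also need a change of dimension. Let $g_1,\dots,g_{s+1}$ be independent standard Gaussians in $\mathbb R^M$, with $s\ge M$, and fix weights $\omega_i>0$. The minimum norm formula gives
$$g_{s+1}^T\Big(\sum_{i\le s}g_ig_i^T/\omega_i\Big)^{-1}g_{s+1}=\min\Big\{\sum_{i\le s}\omega_ic_i^2:\ \sum_{i\le s+1}c_ig_i=0,\ c_{s+1}=1\Big\}.$$
The vectors $c$ with $\sum c_ig_i=0$ form a uniformly distributed subspace of dimension $j=s+1-M$. This subspace has the same law as $\{(\zeta_i^Ta)_{i\le s+1}:a\in\mathbb R^j\}$, where the $\zeta_i$ are independent standard Gaussians in $\mathbb R^j$. In that parametrization the minimum is $1/(\zeta_{s+1}^TW^{-1}\zeta_{s+1})$, with $W=\sum_{i\le s}\omega_i\zeta_i\zeta_i^T$. By (F1),
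$$g_{s+1}^T\Big(\sum_{i\le s}g_ig_i^T/\omega_i\Big)^{-1}g_{s+1}\ \overset d=\ \frac{D\big(\sum_{i\le s}\omega_i\zeta_i\zeta_i^T\big)}{\chi_j^2}. \tag{6}$$

## V. Designs on Which the pNML Is Nearly Optimal

Both designs in this section have the form $x=g/\sqrt w$, where $g\sim\mathcal N(0,I_M)$ is independent of $(w,v)$.

### A. Three Scales

Let $\phi=(1+\sqrt5)/2$. Consider any sequence of problems with a parameter $\kappa$ such that
$$M\to\infty,\qquad M^{2/3}\le\kappa\le k,\qquad \kappa/M\to0. \tag{7}$$
There is no upper limit on $N$. Each sample has one of three types:

| Type | Probability | $w$ | $v$ |
|---|---|---|---|
| long | $(M-\kappa/\phi)/n$ | $1$ | $\kappa/M$ |
| short | $\phi\kappa/n$ | $\phi M/\kappa$ | $M/(\phi\kappa)$ |
| faint | $(k-\kappa)/n$ | $nM^2$ | $1$ |

The probabilities sum to one because $\phi-1/\phi=1$. Also $n\,\mathbb Ev\le\kappa+M+(k-\kappa)=n$, so (5) applies.

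The idea is that the long training vectors leave about $\kappa/\phi$ directions unexplored. These must be learned from the short vectors, which amplifies the noise variance by a factor of order $M/\kappa$. Short vectors are rare, so their noise variance can be raised by a second factor of this order while keeping $\mathbb Ev\le1$. Only the first factor enters $K$, but both enter $V$.

Let $L$ and $S$ count the long and the short training samples. Let $\mathcal G$ be the event
$$|L-(M-\kappa/\phi)|\le M^{3/5},\qquad |S-\phi\kappa|\le M^{3/5}.$$
Both counts are binomial with mean at most $M$. Bernstein's inequality therefore gives $\Pr(\mathcal G^c)\le4\exp(-cM^{1/5})$ for an absolute constant $c>0$. Uniformly on $\mathcal G$,
$$L\sim M,\qquad S\sim\phi\kappa,\qquad d:=M-L\sim\kappa/\phi,\qquad j:=S-d+1\sim\kappa. \tag{8}$$

**The pNML Regret.** Write $\Gamma=\log(1+m/w_n)$, where $m=g_n^T(\sum_{i\le N}x_ix_i^T)^{-1}g_n$ is independent of $w_n$.

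Condition on training types that satisfy $\mathcal G$. Discarding the faint vectors can only increase $m$. Apply (6) with $s=L+S$. By concavity of $D$, we may replace the contribution of the long samples by its mean $LI_j$. This gives
$$\mathbb E[m\,|\,\text{types}]\le\frac{L}{j-2}\,\mathbb ED(I_j+tZ^TZ),\qquad t=\frac{\phi M}{\kappa L},$$
where $Z$ is an $S\times j$ standard Gaussian matrix. Split off its first column, $Z=[\xi\ \ Z_1]$. Then
$$D(I_j+tZ^TZ)=1+\min_b\big\{|b|^2+t|\xi+Z_1b|^2\big\}=1+t\,\xi^T(I_S+tZ_1Z_1^T)^{-1}\xi .$$
Its mean is $1+tS\mu_M$, where $\mu_M=S^{-1}\mathbb E\operatorname{tr}(I_S+tZ_1Z_1^T)^{-1}$.

We use the Marchenko–Pastur theorem [12] in the following form. If $S\to\infty$, $j/S\to\beta>0$ and $tS\to\tau>0$, then $\mu_M$ converges to the unique root in $(0,1)$ of
$$1-\mu=\frac{\beta\tau\mu}{1+\tau\mu}.$$
By (8), here $\beta=1/\phi$ and $\tau=\phi^2$. The root is $\mu=1/\phi$, since both sides then equal $\phi^{-2}$. Thus $1+tS\mu_M\to1+\phi=\phi^2$. This holds along every sequence of counts in $\mathcal G$, so it holds uniformly on $\mathcal G$.

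Outside $\mathcal G$ we use $w_i\le nM^2$. By (F1)–(F3),
$$\mathbb E[m\,|\,\text{types}]\le nM^2\frac{M}{k-2}\le M^3(M+3).$$
This bound does not depend on $N$, and its product with $\Pr(\mathcal G^c)$ tends to zero. Hence $\mathbb Em\le(1+o(1))\phi^2M/\kappa$.

The test sample is long or short with probability $(M+\kappa)/n$, and then $w_n\ge1$. By Jensen's inequality,
$$\bar\Gamma\le\frac{M+\kappa}n\log(1+\mathbb Em)+\frac{\mathbb Em}{nM^2}\le\frac Mn\Big(\log\frac M\kappa+2\log\phi+o(1)\Big). \tag{9}$$
The last step uses $(\kappa/M)\log(M/\kappa)\to0$.

**The Regret of Any Learner.** Condition on a long test sample and on training types that satisfy $\mathcal G$. With $F=\sum_{i\le N}x_ix_i^T/v_i$,
$$V\ge g_n^TF^{-1}g_n=\max_{a\ne0}\frac{(g_n^Ta)^2}{a^TFa}.$$
Restrict $a$ to the $d$-dimensional orthogonal complement of the long training vectors. Given these vectors, the projections of the other $g_i$ on this space are independent standard Gaussians. The restriction of $F$ is therefore
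$$F_0=\frac{\kappa^2}{M^2}W_1+\frac1{nM^2}W_2,$$
where $W_1,W_2$ are independent $d\times d$ Wishart matrices, with $S$ and at most $n$ degrees of freedom.

Evaluate the quadratic form of $F_0$ at the minimizer that defines $D(W_1)$. By (F2) and (8),
$$\mathbb ED(F_0)\le\frac{\kappa^2j}{M^2}+\frac1{M^2}\Big(1+\frac{d-1}{S-d}\Big)=(1+o(1))\frac{\kappa^3}{M^2}.$$
By (F1), (F3) and Jensen's inequality, the conditional mean of $\log V$ is at least
$$\log d-\frac2d-\log\mathbb ED(F_0)\ge2\log\frac M\kappa-\log\phi-o(1).$$

In the remaining cases we use $V\ge v_n$. This gives $\log V\ge-\log M$ for a long test sample outside $\mathcal G$, and $\log V\ge0$ for a short or faint test sample. A long test sample has probability $(M-\kappa/\phi)/n$, independently of $\mathcal G$. Substituting in (5) and recalling (9), we have proved the following.

**Theorem 1.** *Under (7), the three-scale design satisfies*
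$$\mathcal R\ge\frac Mn\Big(\log\frac M\kappa-\frac12\log\phi-o(1)\Big),\qquad \bar\Gamma\le\frac Mn\Big(\log\frac M\kappa+2\log\phi+o(1)\Big).$$
*In particular, $\mathcal R/\bar\Gamma\to1$.*

### B. Near the Interpolation Threshold

When $k$ is very small, the number of short samples does not concentrate. A continuum of scales avoids this difficulty. Assume $k\le n/2$, put $\Lambda=n/k$, let $\nu$ be uniform on $[0,1]$, and set
$$w=1+\Lambda\exp(-\Lambda\nu),\qquad v=w/2.$$
Then $w\ge1$, $\mathbb Ew\le2$ and $\mathbb Ev\le1$.

For the pNML regret, apply (6) with $s=N$ and $\omega_i=w_i$. Since $D(W)\le W_{11}$, we have $\mathbb ED\le2N$. Hence
$$\bar\Gamma\le\mathbb E\log(\chi_k^2+D)-\mathbb E\log\chi^2_k\le\log\frac{k+2N}k+2\le\log\Lambda+3 .$$

For the lower bound, apply (6) with $\omega_i=w_iv_i=w_i^2/2$. Inside $D$, keep only the $2k-1\le N$ largest weights, and let $w_*$ be the smallest $w_i$ kept. By (F2), $D$ is at least $w_*^2/2$ times a $\chi_k^2$ variable. The mean logarithms of the two chi-square variables cancel, so
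$$\mathbb E\log V\ge2\,\mathbb E\log w_*-\log2-\mathbb E\log w_n .$$
The $(2k-1)$-th smallest of $N$ uniform variables has mean $(2k-1)/n$. Thus $\mathbb E\log w_*\ge\log\Lambda-2$. Also $\mathbb E\log w_n\le\log2$. By (5), $\mathcal R\ge\log\Lambda-2-\log2$.

**Theorem 2.** *Whenever $1\le k\le n/2$, there is a design with*
$$\log\frac nk-3\le\mathcal R\le\bar\Gamma\le\log\frac nk+3 .$$

## VI. The Residuals of Least Squares

We turn to upper bounds. Let $(x_i,e_i)$, $i\le n$, be i.i.d. pairs with $x_i$ drawn from a design and $\mathbb Ee_i^2<\infty$. The error $e_i$ may depend on $x_i$ in any way and need not be centered. Write $e=(e_i)$, $r=\Pi e$ and $U=\operatorname{diag}(u_i)$.

**The Basic Inequality.** Fix a complex number $s$ with $p:=1+2\operatorname{Re}s\ge0$. Then
$$|\Pi U^se|^2=\sum_iu_i^pe_i^2+\sum_{i\ne l}\Pi_{il}\,u_i^s\,u_l^{\bar s}\,e_ie_l .$$
We show that each off-diagonal term has a real, nonpositive mean. It suffices to treat the indices $1,2$.

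For the moment, replace $XX^T$ by $XX^T+\lambda I$, with $\lambda>0$, in the definitions of $\Pi$ and $u_i$. Condition on $x_3,\dots,x_n$. For $i=1,2$ put
$$C=\lambda I+\sum_{l\ge3}x_lx_l^T,\qquad a_i=1+x_i^TC^{-1}x_i,\qquad b_i=\frac{C^{-1/2}x_i}{\sqrt{a_i}},$$
and let $\rho=b_1^Tb_2\in(-1,1)$. By the matrix inversion lemma, the leading $2\times2$ block of $\Pi$ is the inverse of $I+[x_1\ x_2]^TC^{-1}[x_1\ x_2]$. Therefore
$$u_i=\frac1{a_i(1-\rho^2)},\qquad \Pi_{12}=-\frac{\rho}{\sqrt{a_1a_2}\,(1-\rho^2)}.$$
It follows that
$$\Pi_{12}\,u_1^s\,u_2^{\bar s}=-a_1^{-s-1/2}\,a_2^{-\bar s-1/2}\,\frac{\rho}{(1-\rho^2)^p}. \tag{10}$$
The modulus of (10) is $|\rho|(u_1u_2)^{p/2}\le1$.

Expand $\rho(1-\rho^2)^{-p}=\sum_{l\ge0}c_l\rho^{2l+1}$, where $c_l\ge0$. All terms of the series have the same sign, so we may integrate term by term. Moreover, $\rho^{2l+1}$ is the inner product of the tensor powers $b_1^{\otimes(2l+1)}$ and $b_2^{\otimes(2l+1)}$. The triples $(a_i,b_i,e_i)$, $i=1,2$, are conditionally i.i.d. Hence the conditional mean of (10) times $e_1e_2$ is
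$$-\sum_{l\ge0}c_l\,\Big|\mathbb E\big[e_1\,a_1^{-s-1/2}\,b_1^{\otimes(2l+1)}\,\big|\,x_3,\dots,x_n\big]\Big|^2\le0 .$$
Now let $\lambda\to0$, using dominated convergence with the bound $|e_1e_2|$. We obtain
$$\mathbb E|\Pi U^se|^2\le\mathbb E\sum_iu_i^{1+2\operatorname{Re}s}e_i^2,\qquad \operatorname{Re}s\ge-\tfrac12. \tag{11}$$
For $s=0$ this reads
$$\mathbb E|r|^2\le\mathbb E\sum_iu_ie_i^2,\qquad\text{equivalently}\qquad \mathbb E|He|^2\ge\mathbb E\sum_ih_ie_i^2. \tag{12}$$

**Samples of High Leverage.** Complex exponents allow us to select samples by their leverage, even though the leverage depends on the whole sample. Fix $\delta\in(0,1)$ and let $f(u)=\min\{1,\delta/u\}$. If $T$ is a Cauchy variable of scale $1/2$, then
$$f(u)=\sqrt{\delta/u}\,\exp\big(-\tfrac12|\log(u/\delta)|\big)=\sqrt\delta\ \mathbb E_T\big[\delta^{-\mathrm iT}u^{-1/2+\mathrm iT}\big].$$
Write $\|\cdot\|=(\mathbb E|\cdot|^2)^{1/2}$. Minkowski's inequality and (11) give
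$$\|\Pi f(U)e\|\le\sqrt\delta\,\|e\|.$$

Let $Q$ be the projection on the coordinates with $u_i\le\delta$. The vector $e'=e-f(U)e$ satisfies $Qe'=0$ and $|e'|\le|e|$. The matrix $\Pi-\frac12I$ has operator norm $\frac12$, so
$$|Q\Pi e'|=|Q(\Pi-\tfrac12I)e'|\le\tfrac12|e|.$$
Since $Qr=Q\Pi f(U)e+Q\Pi e'$, adding the two bounds yields
$$\mathbb E\sum_{i:\,u_i\le\delta}r_i^2\le\big(\tfrac12+\sqrt\delta\big)^2\,\mathbb E|e|^2. \tag{13}$$
Thus, for every i.i.d. source, the samples with leverage close to one carry at most about a quarter of the error energy in their residuals.

## VII. Improving the pNML

Let $A=A(X)$ be an $n\times n$ matrix with positive diagonal and $AX^T=0$. Assume that permuting the samples permutes its rows and columns in the same way. It defines the learner
$$q_A(y_n|x_n;z^N)=\frac{A_{nn}}{\sqrt{2\pi}}\exp\Big\{-\frac12(AY)_n^2\Big\}.$$
Take any $\theta$ with finite loss and put $e_i=y_i-x_i^T\theta$. Then $AY=Ae$. By exchangeability, the regret of $q_A$ against $\theta$ is
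$$\mathbb E[-\log A_{nn}]+\frac1{2n}\big(\mathbb E|Ae|^2-\mathbb E|e|^2\big). \tag{14}$$

The pNML corresponds to $A=\Pi$. Its worst-case regret is exactly $\bar\Gamma$, attained at $e=0$. More generally, the choice $A=\operatorname{diag}(\sqrt{\psi_i})\,\Pi$ gives the learner $\mathcal N(\hat y,K^2/\psi_n)$. By (14),
$$\mathbb E\sum_i\psi_ir_i^2\le\mathbb E|e|^2\ \text{ for all sources and all }\theta\quad\Longrightarrow\quad\mathcal R\le\bar\Gamma-\tfrac12\mathbb E\log\psi_n. \tag{15}$$

**A Gain for Every Sample Size.** Take $\psi_i=1+h_i/(2+2h_i)$. Since $r_i=e_i-(He)_i$, the Cauchy–Schwarz inequality gives
$$\frac{h_i}{1+h_i}\,r_i^2\le h_ie_i^2+(He)_i^2 .$$
Together with (12), this shows that
$$\mathbb E\sum_i\psi_ir_i^2\le\mathbb E|r|^2+\mathbb E|He|^2=\mathbb E|e|^2 .$$
As a function of $h_i\in[0,1]$, $\log\psi_i$ is concave, so it is at least $h_i\log\frac54$. By (4), (15) and $\frac12\log\frac54>\frac19$,
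$$\mathcal R\le\bar\Gamma-\frac M{9n}. \tag{16}$$

**A Gain of One Bit.** Put $\alpha=(k/n)^{1/3}$ and
$$\psi_i=\alpha+\frac{1-\alpha}{(\frac12+\alpha)^2}\,\mathbf 1\{u_i\le\alpha^2\}.$$
The condition in (15) follows from $|r|\le|e|$ and from (13) with $\delta=\alpha^2$. By (4) and Markov's inequality, $\Pr(u_n>\alpha^2)\le\alpha$. Therefore
$$\mathcal R\le\bar\Gamma-\frac{1-\alpha}2\log\frac{1-\alpha}{(\frac12+\alpha)^2}-\frac\alpha2\log\alpha. \tag{17}$$
When $M/N\to1$, the right side is $\bar\Gamma-\log2+o(1)$. In effect, this learner halves the standard deviation of the pNML at test vectors of high leverage.

**A Gain When the Regret Is Large.** Let $J=\{i:h_i>1/2\}$, so that $|J|\le2M$. Let $\pi_i$ be the $i$-th column of $\Pi$, so that $|\pi_i|^2=u_i$. Put
$$B=\frac1{4M}\sum_{i\in J}\frac{\pi_i\pi_i^T}{u_i}.$$
The trace of $B$ is at most $1/2$, and its range lies in that of $\Pi$. Hence $0\preceq B\preceq\Pi/2$.

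For $i\in J$, let row $i$ of $A$ be $\pi_i^T/\sqrt{4Mu_i}$. For $i\notin J$, let it be row $i$ of $\Pi-B$. Then $AX^T=0$ and
$$|Ae|^2\le e^TBe+e^T(\Pi-B)^2e\le e^T\Pi e\le|e|^2 .$$
For $i\in J$ we have $-\log A_{ii}=-\frac12\log u_i+\frac12\log4M$. For $i\notin J$ we have $A_{ii}=u_i-B_{ii}\in[\frac14,1]$, and so
$$-\log A_{ii}\le2(1-A_{ii})=2(h_i+B_{ii}).$$
The sum of these last terms is at most $2M+1\le3M$. Averaging over $i$ in (14) gives
$$\mathcal R\le\frac12\bar\Gamma+\frac Mn(\log4M+3). \tag{18}$$
None of the three learners depends on $P$.

**The Largest Ratio.** Put $G=n\bar\Gamma/M$ and $\ell=\log4M+3$. If $G\ge4\ell$, then (18) gives $\mathcal R/\bar\Gamma\le3/4$. Otherwise, (16) gives $\mathcal R/\bar\Gamma\le1-1/(36\ell)$. So the latter bound holds for every design.

For the converse, use Theorem 1 with $\kappa=M^{2/3}$ when $k\ge M^{2/3}$, and Theorem 2 when $k<M^{2/3}$. Theorem 1 holds along every sequence satisfying (7), so its error terms are uniform in $N$. For all large $M$ and all $N\ge M$, we obtain a design with
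$$\frac{\mathcal R}{\bar\Gamma}\ge\frac{\frac13\log M-3}{\frac13\log M+3},\qquad \bar\Gamma-\mathcal R\le\frac{12M}n .$$
Bounded values of $M$ can be absorbed in a constant, because $\mathcal R/\bar\Gamma\ge1/2$. Finally, when $M^{2/3}\le k=o(M)$, we may compare (17) with Theorem 1 for $\kappa=k$. This proves the main result.

**Theorem 3.** *There is an absolute constant $C_0$ such that, for all $N\ge M\ge2$,*
$$1-\frac{C_0}{\log M}\ \le\ \sup_P\frac{\mathcal R(P)}{\bar\Gamma(P)}\ \le\ 1-\frac1{36(\log4M+3)}.$$
*Let $\Delta=\inf_P\{\bar\Gamma(P)-\mathcal R(P)\}$ be the largest improvement of the pNML guarantee that is available on every design. For all large $M$ and all $N\ge M$,*
$$\frac M{9n}\le\Delta\le\frac{12M}n .$$
*If $M\to\infty$ and $M^{2/3}\le k=o(M)$, then*
$$\log2-o(1)\le\Delta\le\tfrac52\log\phi+o(1).$$

The last two constants are one bit and approximately $1.736$ bits.

## VIII. Example: Gaussian Features

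We now show that the other end of (2) is approached by a design very close to the hard one. Let $P=\mathcal N(0,I_M)$, with $M\to\infty$ and $\log N=o(M)$.

By (F1) and (F2), $K\overset d=1+\chi_M^2/\chi_k^2$. Hence $\bar\Gamma=\Psi(n/2)-\Psi(k/2)$. The bounds $1/t\le\Psi'(t)\le1/t+1/t^2$ give
$$0\le\bar\Gamma-\log\frac nk\le\frac{2M}{nk}\le\frac2k\min\Big\{1,\log\frac nk\Big\}.$$
Either $k\ge\sqrt M$ or $\log(n/k)\ge\frac12\log M$. In both cases $\bar\Gamma\sim\log(n/k)$.

Put $\epsilon=\sqrt{12\log n/M}\to0$. Let $\mathcal E$ be the event that $|x_i|^2\ge(1-\epsilon)M$ for all $i\le n$. The tail bound $\Pr(\chi^2_M\le(1-\epsilon)M)\le\exp(-M\epsilon^2/4)$ shows that its probability $p_0$ is at least $1-n^{-2}$.

Given $x_i$, the variable $u_i$ has the law of $\chi^2_k/(\chi^2_k+|x_i|^2)$. By Jensen's inequality,
$$\mathbb E[u_i\,|\,x_i,e_i,\mathcal E]\le\frac1{p_0}\cdot\frac k{k+(1-\epsilon)M}=:\frac1{\psi_*}.$$
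Given $\mathcal E$, the samples are still i.i.d., so (12) applies. It gives $\psi_*\mathbb E[|r|^2\,|\,\mathcal E]\le\mathbb E[|e|^2\,|\,\mathcal E]$.

We may thus use (15) with $\psi_i=\psi_*$ on $\mathcal E$ and $\psi_i=1$ otherwise. The gain is
$$\frac{p_0}2\log\psi_*\ge\frac{p_0}2\Big((1-\epsilon)\log\frac nk+\log p_0\Big)=\Big(\frac12-o(1)\Big)\log\frac nk,$$
where we used $\log(n/k)\ge M/n$. With the left side of (2), we conclude that
$$\bar\Gamma\sim\log\frac nk,\qquad \mathcal R\sim\frac12\log\frac nk\qquad\text{for Gaussian features.} \tag{19}$$

Now let $M^{2/3}\le k=o(M)$ and take $\kappa=k$ in Theorem 1. There are then no faint samples. The design differs from $\mathcal N(0,I_M)$ only in that a fraction $\phi k/n\to0$ of the vectors is shortened. For this design,
$$\bar\Gamma\sim\log\frac nk,\qquad \mathcal R\sim\log\frac nk. \tag{20}$$
The learnability measure is asymptotically the same in (19) and (20), while the min-max regret has doubled.

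## IX. Conclusions

The variance $K^2$ of the pNML was derived in [1] to protect against an individual test label. We have shown that i.i.d. data with conditionally Gaussian noise can already force almost all of the resulting regret. Over all designs, the largest price of misspecification in linear regression is a factor of $2-\Theta(1/\log M)$. The improvement of the pNML that is always available is additive and of order $M/N$.

Our hard designs depend on $M$ and $N$, so they make no claim about a fixed design as $N\to\infty$. We have not determined the exact value of $\Delta$ near the interpolation threshold, where Theorem 3 places it between $1$ and $1.74$ bits. The corresponding question for the regularized learner with $M>N$ is also not treated here.
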